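\documentclass[english]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}
\usepackage{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand\norm[1]{\left\Vert#1\right\Vert}
\newcommand\abs[1]{\left\vert#1\right\vert}
\newcommand\dual[2]{\left\langle #1, #2\right\rangle}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\LL{\mathcal L}
\newcommand\YY{\mathcal Y}
\newcommand\UU{\mathcal U}
\newcommand\VV{\mathcal V}
\newcommand\WW{\mathcal W}
\newcommand\ZZ{\mathcal Z}
\newcommand\CC{\mathcal C}
\newcommand\DD{\mathcal D}
\newcommand\II{\mathcal I}
\newcommand\BB{\mathcal B}
\newcommand\As{\mathcal A_{\textup{s}}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ad}{\textup{ad}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
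\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{C- and M-stationarity coincide in inverse optimal control with finitely many parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper identifies the points to which the relaxed value function reformulation of an inverse optimal control problem with control bounds leads as the relaxation parameter tends to zero.
For problems with finitely many upper-level variables, it is shown that every C-stationary point is already M-stationary.
No constraint qualification, strict complementarity, or sign condition on the data is required.
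Consequently, all limits of approximately stationary points of the relaxed problems are M-stationary, and such points can be computed by a plain penalty-type method.
Conversely, every M-stationary point is such a limit if vanishing perturbations of the lower-level objective are admitted.
The equivalence of C- and M-stationarity can fail after discretization and for infinite-dimensional upper-level variables,
but it persists for the optimal control of the obstacle problem by finitely many parameters in dimension at least two.
The proofs rest on a nonconvex version of Lyapunov's convexity theorem.
\end{abstract}

\noindent\textbf{MSC:} 49K20, 49M20, 49N45, 90C33, 90C48

\section{Introduction}\label{sec:intro}

A bilevel optimization problem describes a leader whose objective depends on the optimal reaction of a follower, see \cite{Dempe2002} for an introduction.
In inverse optimal control, the follower solves an optimal control problem, and the leader adjusts parameters of that problem so that its solution matches given observations.
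The topic is surveyed in \cite{MW2020}.
In its most frequently studied models, the leader chooses finitely many numbers, such as weights or coefficients of a desired state,
while the follower chooses a control from a box in a Lebesgue space, see \cite{DHMW2019,HW2019,MMR2026,MW2020,YuWang2026}.

The control bounds turn the follower's optimality conditions into a complementarity system.
First-order conditions for the leader therefore come in the hierarchy of weak, Clarke (C-), Mordukhovich (M-), and strong stationarity,
which is familiar from mathematical programs with complementarity constraints (MPCCs).
Local minimizers of the above models are C-stationary, see \cite{DHMW2019,HW2019,MW2020}.
In finite dimensions, one obtains the sharper M-stationarity conditions from the limiting normal cone,
but in Lebesgue spaces this cone merely encodes weak stationarity, see \cite{MW2018}.
The validity of M-stationarity was posed as an open question in \cite[p.~642]{HW2019}.
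Harder and Wachsmuth \cite{HW2021} later established it for local minimizers of a class of problems with a distributed upper-level variable,
under structural assumptions such as nonnegativity of the underlying operator.

Algorithms, however, do not deliver local minimizers.
A popular strategy is to accept $\varepsilon$-optimal reactions of the follower and to compute stationary points of the resulting relaxed value function reformulation.
Mefo Kue, Mehlitz, and Raasch \cite{MMR2026} recently designed an inexpensive penalty-type method for this task with fixed $\varepsilon>0$.
They left open how to reach the original problem as $\varepsilon\to0$, and what kind of stationarity survives in the limit.
The available evidence points to C-stationarity and nothing more.
For a related reformulation of finite-dimensional bilevel problems, Bai, Zeng, and Zhang \cite{BZZ2026} prove C-stationarity of the limits under constraint qualifications,
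show that M-stationarity can fail, and develop a different penalization to recover it.
In inverse optimal control, Yu and Wang \cite{YuWang2026} obtain C-stationary limits of a Scholtes-type relaxation, provided the multipliers stay bounded.

In this paper, we show that the gap between the two concepts does not exist in function space.
If the leader has finitely many variables, then \emph{every C-stationary point is M-stationary}, whether or not it is a local minimizer.
More precisely, a pair of multipliers with nonnegative pointwise product can always be replaced by a pair with vanishing product that solves the same equations exactly.
This leads to a complete answer to the question from \cite{MMR2026} for box-constrained controls, see Theorem~\ref{thm:main}.
Every limit of approximately stationary points of the relaxed problems is M-stationary, without any qualification condition.
If vanishing errors in the lower-level objective are allowed, these limits are precisely the M-stationary points.
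In particular, any method for this problem class that is known to produce C-stationary points produces M-stationary ones.
The result also exposes a weakness of M-stationarity, since here it does not exclude any point that C-stationarity admits.

Our main tool is a Lyapunov-type theorem for the set of C-stationary multipliers.
Its proof follows the extreme point strategy of Lindenstrauss \cite{Lindenstrauss1966}.
The set in question need not be convex, and a local change of one multiplier changes the other one everywhere, so his linear perturbation argument is not available.
We construct the perturbation from a nonlinear fixed point equation and the Borsuk--Ulam theorem, whose use for moment conditions goes back to Hobby and Rice \cite{HobbyRice1965}.
Extremal multipliers also appear in \cite{HW2021}, where strongly exposed points serve to combine the multipliers of many tightened problems.
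Nonlinear bang-bang theorems for differential inclusions can be found in \cite{BressanPiccoli1995}.
Our tool works in Sobolev spaces as well, and it yields the same equivalence for the stationarity systems from \cite{SchielaWachsmuth2013,Wachsmuth2016}
in the optimal control of the obstacle problem by finitely many parameters.

The paper is structured as follows.
Section~\ref{sec:notation} fixes the notation.
The model problem and the stationarity concepts are stated in Section~\ref{sec:problem}.
Section~\ref{sec:main} contains the Lyapunov-type theorem, the analysis of the relaxation, the main result, and its algorithmic consequence.
In Section~\ref{sec:discussion}, we show that the results are sharp and treat the obstacle problem.
Section~\ref{sec:outro} concludes.

\section{Notation}\label{sec:notation}

All spaces are real.
We write $\norm{\cdot}$ for norms and $\dual{\cdot}{\cdot}$ for inner products and dual pairings, the space being clear from the context.
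Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, and $\LL(\mathcal X,\YY)$ is the space of bounded linear operators from $\mathcal X$ to $\YY$.
For a Hilbert space $\WW$, an operator $Q\in\LL(\WW,\WW^*)$ is \emph{coercive} if $\dual{Qw}{w}\geq c\norm{w}^2$ holds for some $c>0$ and all $w\in\WW$.
For a nonempty, closed, convex subset $M$ of a Hilbert space, $\proj_M$ is the projection onto $M$ and $N_M(x)$ is the normal cone at $x\in M$.
Recall that $\lambda\in N_M(x)$ is equivalent to $x=\proj_M(x+\lambda)$.
We set $s_+:=\max\{s,0\}$, and $\chi_M$ is the characteristic function of a set $M$.

Throughout, $\Omega$ is a compact metric space, and $\Lip(\Omega)$ is the algebra of Lipschitz continuous functions on $\Omega$.
It is dense in $C(\Omega)$, and in $L^2(m)$ for each finite Borel measure $m$ on $\Omega$.
Such a measure is \emph{nonatomic} if every singleton has measure zero.

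\section{Problem statement and properties}\label{sec:problem}

We work with the model from \cite{MMR2026}. For $x\in\R^n$, the follower solves
\begin{equation}\label{eq:LL}\tag{LL$(x)$}
	\min_{y,u}\quad \frac12\norm{y-Ex}^2+\frac\sigma2\norm{u}^2
	\qquad\text{s.t.}\qquad Ay=Bu,\quad u\in U_\ad,
\end{equation}
where the tracking term is measured in an observation space $\VV$. The leader's problem is
\begin{equation}\label{eq:IOC}\tag{IOC}
	\min_{x,y,u}\quad F(x,y,u)
	\qquad\text{s.t.}\qquad x\in X_\ad,\quad (y,u)\text{ solves \eqref{eq:LL}}.
\end{equation}
The following assumption is in force whenever these problems are discussed.

\begin{assumption}\label{ass:setting}
Let $\mu$ be a finite Borel measure on $\Omega$, let $\UU:=L^2(\mu)$, and let
\[
	U_\ad:=\{u\in\UU\mid u_a\leq u\leq u_b\text{ a.e.}\}
\]
for some $u_a,u_b\in\UU$ with $u_a<u_b$ a.e.
The Hilbert space $\YY$ is continuously embedded in the Hilbert space $\VV$, and $\UU$ and $\VV$ are identified with their duals.
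The operator $A\in\LL(\YY,\YY^*)$ is invertible, $B\in\LL(\UU,\YY^*)$, $E\in\LL(\R^n,\VV)$, and $\sigma>0$.
The operator $S:=A^{-1}B$ is compact from $\UU$ to $\VV$.
Finally, $X_\ad\subset\R^n$ is nonempty, convex, and compact, and $F\colon\R^n\times\YY\times\UU\to\R$ is continuously Fr\'echet differentiable.
\end{assumption}

We are mainly interested in nonatomic $\mu$.
This covers distributed controls, boundary controls in dimension at least two, and, by taking disjoint copies of $\Omega$, controls with several components.
Measures on finite sets correspond to discretizations with mass lumping.

We regard $S$ as an element of $\LL(\UU,\VV)$ when forming adjoints, and we eliminate the state by means of
\begin{align*}
	J(x,u)&:=F(x,Su,u), & Q&:=S^*S+\sigma\operatorname{id},\\
	f(x,u)&:=\frac12\norm{Su-Ex}^2+\frac\sigma2\norm{u}^2, & L&:=S^*E.
\end{align*}
Then $Q$ is coercive, $f'_u(x,u)=Qu-Lx$, and $f'_x(x,u)=E^*Ex-L^*u$.
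Points $(x,Su,u)$ are abbreviated by $(x,u)$.

\subsection{The lower-level problem}

To account for errors in the data, we allow for a linear perturbation $p\in\UU$ of the follower's objective.
Let $u(x,p)$ be the unique minimizer of the $\sigma$-strongly convex function $f(x,\cdot)-\dual{p}{\cdot}$ on $U_\ad$, and let $\varphi(x,p)$ be the minimal value.
We omit $p$ if it is zero. The minimizer is characterized by
\begin{equation}\label{eq:LL_opt}
	\lambda(x,p):=Lx+p-Qu(x,p)\in N_{U_\ad}(u(x,p)).
\end{equation}
Here, $\lambda\in N_{U_\ad}(u)$ holds if and only if, for a.e.\ $\omega\in\Omega$, the pair $(u(\omega),\lambda(\omega))$ lies on the polygonal line
\[
	\Gamma(\omega):=
	\bigl(\{u_a(\omega)\}\times(-\infty,0]\bigr)
	\cup\bigl([u_a(\omega),u_b(\omega)]\times\{0\}\bigr)
	\cup\bigl(\{u_b(\omega)\}\times[0,\infty)\bigr).
\]
The next result is standard, see \cite[Section~4]{DHMW2019} for $p=0$.

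\begin{proposition}\label{prop:LL}
The mappings $u(\cdot,\cdot)$ and $\lambda(\cdot,\cdot)$ are Lipschitz continuous.
The function $\varphi(\cdot,p)$ is convex and differentiable with $\varphi'_x(x,p)=E^*Ex-L^*u(x,p)$.
For each $u\in U_\ad$,
\begin{equation}\label{eq:growth}
	f(x,u)-\dual{p}{u}-\varphi(x,p)\geq\frac\sigma2\norm{u-u(x,p)}^2.
\end{equation}
\end{proposition}
\begin{proof}
Let $h(u):=\frac12\dual{Qu}{u}$ on $U_\ad$ and $h(u):=\infty$ elsewhere.
Since $h$ is $\sigma$-strongly convex, its conjugate $h^*$ has a Lipschitz continuous gradient.
We have $u(x,p)=\nabla h^*(Lx+p)$ and $\varphi(x,p)=\frac12\norm{Ex}^2-h^*(Lx+p)$, which gives the Lipschitz continuity and the derivative.
Convexity of $\varphi(\cdot,p)$ follows from joint convexity of $f$, and \eqref{eq:growth} follows from strong convexity.
\end{proof}

\subsection{The upper-level problem}

Let $(\bar x,\bar u)$ be feasible for \eqref{eq:IOC}, and set $\bar\lambda:=\lambda(\bar x)$.
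Up to a null set, $\Omega$ is the disjoint union of the inactive set, the strictly active set, and the two biactive sets
\begin{align*}
	\II&:=\{u_a<\bar u<u_b\}, & \As&:=\{\bar\lambda\neq0\},\\
	\BB_a&:=\{\bar u=u_a,\ \bar\lambda=0\}, & \BB_b&:=\{\bar u=u_b,\ \bar\lambda=0\}.
\end{align*}

\begin{definition}\label{def:stat}
The point $(\bar x,\bar u)$ is \emph{weakly stationary} if there are multipliers $w,\xi\in\UU$ with
\begin{subequations}\label{eq:W}
\begin{align}
	0&\in J'_x(\bar x,\bar u)-L^*w+N_{X_\ad}(\bar x),\label{eq:W_x}\\
	0&=J'_u(\bar x,\bar u)+Qw+\xi,\label{eq:W_u}\\
	\xi&=0\text{ a.e.\ on }\II,\qquad w=0\text{ a.e.\ on }\As.\label{eq:W_sets}
\end{align}
\end{subequations}
The point and its multipliers are called
\begin{enumerate}
\item \emph{C-stationary} if, in addition, $w\xi\geq0$ a.e.,
\item \emph{M-stationary} if, in addition,
\begin{align*}
	w\xi=0\quad\text{or}\quad(w<0\text{ and }\xi<0)&\qquad\text{a.e.\ on }\BB_a,\\
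	w\xi=0\quad\text{or}\quad(w>0\text{ and }\xi>0)&\qquad\text{a.e.\ on }\BB_b,
\end{align*}
\item \emph{strongly stationary} if, in addition, $w,\xi\leq0$ a.e.\ on $\BB_a$ and $w,\xi\geq0$ a.e.\ on $\BB_b$.
\end{enumerate}
Multipliers solving \eqref{eq:W} are called \emph{pure} if $w\xi=0$ a.e.
\end{definition}

These are the usual pointwise concepts, see \cite[Definition~2.1]{HW2021}, for the MPCC in which the follower's problem is replaced by
\[
	Qu-Lx-\lambda_a+\lambda_b=0,\qquad
	0\leq u-u_a\perp\lambda_a\geq0,\qquad
	0\leq u_b-u\perp\lambda_b\geq0.
\]
Indeed, $w$ is the multiplier of the equation, and the multipliers of the two complementarity constraints are
$(\xi\chi_{\{\bar u=u_a\}},w)$ and $(-\xi\chi_{\{\bar u=u_b\}},-w)$.

For $\varepsilon>0$ and $p\in\UU$, the relaxed value function reformulation reads
\begin{equation}\label{eq:IOCeps}\tag{IOC$_{\varepsilon,p}$}
	\min_{x,u}\quad J(x,u)
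	\qquad\text{s.t.}\qquad x\in X_\ad,\quad u\in U_\ad,\quad f(x,u)-\dual{p}{u}-\varphi(x,p)\leq\varepsilon.
\end{equation}

\begin{definition}\label{def:approx}
Let $\delta\geq0$. A feasible point $(x,u)$ of \eqref{eq:IOCeps} is \emph{$\delta$-stationary} if there are $\alpha\geq0$ and $\lambda^u\in N_{U_\ad}(u)$ such that
\begin{subequations}\label{eq:approx}
\begin{align}
	\norm{x-\proj_{X_\ad}\bigl(x-J'_x(x,u)+\alpha L^*(u-u(x,p))\bigr)}&\leq\delta,\label{eq:approx_x}\\
	\norm{J'_u(x,u)+\alpha(Qu-Lx-p)+\lambda^u}&\leq\delta.\label{eq:approx_u}
\end{align}
\end{subequations}
\end{definition}

For $p=0$ and $\delta=0$, this is the stationarity system from \cite[Proposition~4.1]{MMR2026} in reduced form,
except that we do not ask for complementary slackness of the multiplier $\alpha$.
Thus, iterates of penalty methods are covered, too.

\section{Stationarity in the limit of the relaxation}\label{sec:main}

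Section~\ref{sec:lyapunov} provides the abstract result that turns C-stationary multipliers into pure ones.
The limit $\varepsilon\to0$ is studied in Section~\ref{sec:relaxed}.
Both parts are combined in Section~\ref{sec:equivalence}, and Section~\ref{sec:algo} presents the resulting algorithm.

\subsection{A Lyapunov-type theorem}\label{sec:lyapunov}

In order to treat Lebesgue and Sobolev spaces at once, we consider a Hilbert space $\WW$ whose elements can be multiplied by Lipschitz functions.
By this we mean a bilinear map $\Lip(\Omega)\times\WW\ni(\zeta,w)\mapsto\zeta w\in\WW$
that is continuous in $w$ and satisfies $1w=w$ and $\zeta(\zeta'w)=(\zeta\zeta')w$.
Let $\WW_0\subset\WW_1$ be closed subspaces of $\WW$ that are invariant under these multiplications.
Given $Q\in\LL(\WW,\WW^*)$ and $g\in\WW^*$, we define
\begin{equation}\label{eq:C}
	\CC:=\left\{w\in\WW_1\,\middle|\,
	\begin{aligned}
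		&\dual{g-Qw}{v}=0&&\text{for all }v\in\WW_0,\\
		&\dual{g-Qw}{\zeta w}\geq0&&\text{for all nonnegative }\zeta\in\Lip(\Omega)
	\end{aligned}
	\right\}.
\end{equation}
For $w\in\CC$, the linear functional $\zeta\mapsto\dual{g-Qw}{\zeta w}$ is positive, and hence bounded with respect to the supremum norm.
By the Riesz representation theorem, there is a unique finite Borel measure $m_w$ on $\Omega$ such that
\[
	\dual{g-Qw}{\zeta w}=\int_\Omega\zeta\,\mathrm dm_w\qquad\text{for all }\zeta\in\Lip(\Omega).
\]
This measure plays the role of the pointwise product of $w$ and $g-Qw$.

\begin{theorem}\label{thm:lyapunov}
Let $Q$ be coercive, let $\Lambda\in\LL(\WW,\R^n)$, and let $w\in\CC$.
Then there is $\hat w\in\CC$ such that $\Lambda\hat w=\Lambda w$ and the support of $m_{\hat w}$ consists of at most $n$ points.
If $Q$ is merely the sum of a coercive and a compact operator, the same holds with a finite support.
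\end{theorem}
\begin{proof}
In the first four steps, $Q$ is coercive.

\emph{Step 1: Choice of $\hat w$.}
The set $\DD:=\{w'\in\CC\mid\Lambda w'=\Lambda w\}$ is nonempty and closed.
It is bounded since $\zeta=1$ in \eqref{eq:C} gives $\dual{Qw'}{w'}\leq\dual{g}{w'}$.
By Edelstein's theorem \cite{Edelstein1966}, for each nonempty, closed, bounded subset of a uniformly convex Banach space,
the points that possess a farthest point in this subset are dense.
Hence, there are $a\in\WW$ and $\hat w\in\DD$ with $\norm{w'-a}\leq\norm{\hat w-a}$ for all $w'\in\DD$.
The parallelogram law shows that
\begin{equation}\label{eq:extreme}
	\hat w+v\in\DD\quad\text{and}\quad\hat w-v\in\DD\qquad\Longrightarrow\qquad v=0.
\end{equation}
Set $\xi:=g-Q\hat w$ and $m:=m_{\hat w}$.
Suppose that the support of $m$ contains $n+1$ points.
Then there are pairwise disjoint Borel sets $\Omega_0,\ldots,\Omega_n$ of positive $m$-measure.
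We will derive a contradiction to \eqref{eq:extreme}.

\emph{Step 2: Admissible perturbations.}
Let $\ZZ$ be the closure in $\WW\times L^2(m)$ of the subspace
\[
	\{(\zeta\hat w+v_0,\zeta)\mid\zeta\in\Lip(\Omega),\ v_0\in\WW_0\}.
\]
For all $(v,\psi)\in\ZZ$ and $\zeta\in\Lip(\Omega)$, we have
\begin{equation}\label{eq:Z}
	v\in\WW_1,\qquad(\zeta v,\zeta\psi)\in\ZZ,\qquad\dual{\xi}{v}=\int_\Omega\psi\,\mathrm dm.
\end{equation}
Indeed, on the generating subspace these properties follow from the invariance of $\WW_0$ and $\WW_1$, from $\hat w\in\CC$, and from the definition of $m$.
They extend to $\ZZ$ by continuity.

For each $r\in L^2(m)$, the Lax--Milgram lemma provides a unique pair $(v_r,\psi_r)\in\ZZ$ with
\begin{equation}\label{eq:LM}
	\dual{Qv_r}{v}+\int_\Omega(\psi_r+r)\,\psi\,\mathrm dm=0\qquad\text{for all }(v,\psi)\in\ZZ.
\end{equation}
This pair depends linearly and continuously on $r$. Testing with $(v_r,\psi_r)$ yields
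\begin{equation}\label{eq:nonexpansive}
	\norm{\psi_r}_{L^2(m)}\leq\norm{r}_{L^2(m)}.
\end{equation}
We claim that
\begin{equation}\label{eq:admissible}
	\abs{r}\leq(1-\abs{\psi_r})_+\quad m\text{-a.e.}\qquad\Longrightarrow\qquad\hat w\pm v_r\in\CC.
\end{equation}
The premise does not change if $r$ is replaced by $-r$, so it suffices to consider $w':=\hat w+v_r\in\WW_1$.
From \eqref{eq:Z} and \eqref{eq:LM}, we obtain
\[
	\dual{g-Qw'}{v}=\dual{\xi}{v}-\dual{Qv_r}{v}=\int_\Omega(1+\psi_r+r)\,\psi\,\mathrm dm
	\qquad\text{for all }(v,\psi)\in\ZZ.
\]
The choice $(v,\psi)=(v_0,0)$ shows that $g-Qw'$ vanishes on $\WW_0$.
Moreover, $(w',1+\psi_r)$ belongs to $\ZZ$, so \eqref{eq:Z} allows for the choice $(v,\psi)=(\zeta w',\zeta(1+\psi_r))$. It gives
\[
	\dual{g-Qw'}{\zeta w'}=\int_\Omega\zeta\,(1+\psi_r+r)(1+\psi_r)\,\mathrm dm.
\]
For $\zeta\geq0$, the integrand is nonnegative because $\abs r\leq(1-\abs{\psi_r})_+\leq\abs{1+\psi_r}$.
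This proves \eqref{eq:admissible}.

\emph{Step 3: An odd family of admissible perturbations.}
For $t=(t_0,\ldots,t_n)$ in the unit sphere of $\R^{n+1}$, set $\rho_t:=\frac12\sum_{j=0}^nt_j\chi_{\Omega_j}$.
Then $\abs{\rho_t}\leq\frac12$, and $\rho_t\neq0$ in $L^2(m)$. Consider the equation
\begin{equation}\label{eq:fixed_point}
	r=\rho_t\,(1-\abs{\psi_r})_+.
\end{equation}
By \eqref{eq:nonexpansive}, its right-hand side is a contraction in $r\in L^2(m)$ with constant $\frac12$.
Thus, there is a unique solution $r(t)$, and it satisfies the premise of \eqref{eq:admissible}.
Since $\psi_{-r}=-\psi_r$, the function $-r(t)$ solves \eqref{eq:fixed_point} for $-t$, so that $r(-t)=-r(t)$.
The estimate
\[
	\norm{r(t)-r(t')}_{L^2(m)}\leq\frac12\norm{r(t)-r(t')}_{L^2(m)}+\norm{\rho_t-\rho_{t'}}_{L^2(m)}
\]
shows that $r(\cdot)$ is continuous.
Hence, $t\mapsto\Lambda v_{r(t)}$ is an odd and continuous map from the unit sphere of $\R^{n+1}$ to $\R^n$.
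By the Borsuk--Ulam theorem, it has a zero $t$.

\emph{Step 4: The contradiction.}
Let $r:=r(t)$ for this zero. By \eqref{eq:admissible}, we have $\hat w\pm v_r\in\DD$, and \eqref{eq:extreme} gives $v_r=0$.
Thus, $(0,\zeta\psi_r)\in\ZZ$ for each $\zeta\in\Lip(\Omega)$, and \eqref{eq:Z} yields $\int_\Omega\zeta\psi_r\,\mathrm dm=0$.
By density, $\psi_r=0$.
Testing \eqref{eq:LM} with $(\zeta\hat w,\zeta)$ now gives $\int_\Omega r\zeta\,\mathrm dm=0$ for each $\zeta\in\Lip(\Omega)$, so $r=0$.
But \eqref{eq:fixed_point} and $\psi_r=0$ imply $r=\rho_t\neq0$.
This contradiction proves the first assertion.

\emph{Step 5: Compact perturbations.}
Compact operators between Hilbert spaces are norm limits of operators of finite rank.
If $Q$ is the sum of a coercive and a compact operator, there is therefore an operator $R$ of finite rank such that $Q-R$ is coercive.
We apply the first assertion to $Q-R$, $g-Rw$, and $(\Lambda,R)$ in place of $Q$, $g$, and $\Lambda$.
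Since $(g-Rw)-(Q-R)w'=g-Qw'$ holds whenever $Rw'=Rw$, the second assertion follows.
\end{proof}

For $\WW=\WW_1=L^2(\mu)$, $\WW_0=\{0\}$, $Q=\operatorname{id}$, and $g=1$, the set $\CC$ consists of all functions with values in $[0,1]$.
For nonatomic $\mu$, Theorem~\ref{thm:lyapunov} then says that finitely many moments of such a function are matched by a characteristic function.
This is Lyapunov's convexity theorem.

\begin{corollary}\label{cor:pure}
Each C-stationary point of \eqref{eq:IOC} has C-stationary multipliers $(\hat w,\hat\xi)$ such that $\hat w\hat\xi=0$ a.e.\ outside a set of at most $n$ points.
If $\mu$ is nonatomic, these multipliers are pure.
\end{corollary}
\begin{proof}
Let $(\bar x,\bar u)$ be C-stationary with multipliers $(w,\xi)$.
Choose $\WW:=\UU$, $g:=-J'_u(\bar x,\bar u)$, $\Lambda:=L^*$, and
\[
	\WW_0:=\{v\in\UU\mid v=0\text{ a.e.\ on }\Omega\setminus\II\},\qquad
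	\WW_1:=\{v\in\UU\mid v=0\text{ a.e.\ on }\As\}.
\]
Then $w'\in\CC$ holds if and only if $w'$ and $\xi':=g-Qw'$ satisfy \eqref{eq:W_sets} and $w'\xi'\geq0$ a.e.
In this case, $m_{w'}$ has the density $w'\xi'$ with respect to $\mu$.
In particular, $w\in\CC$.
Take $\hat w$ from Theorem~\ref{thm:lyapunov} and set $\hat\xi:=g-Q\hat w$.
Then \eqref{eq:W_u} holds by definition, and \eqref{eq:W_x} is preserved because $L^*\hat w=L^*w$.
\end{proof}

\subsection{Analysis of the relaxed problem}\label{sec:relaxed}

The multipliers $\alpha$ in \eqref{eq:approx} typically blow up as $\varepsilon\to0$.
As in \cite{DHMW2019,MW2020}, where minimizers of the relaxed problems are considered,
we obtain bounded quantities by scaling the difference between the relaxed and the exact reaction of the follower.

\begin{lemma}\label{lem:limit}
Let $\varepsilon_k\to0$, $\delta_k\to0$, and $p_k\to0$.
For each $k\in\N$, let $(x_k,u_k)$ be $\delta_k$-stationary for \textup{(IOC$_{\varepsilon_k,p_k}$)}, and assume $x_k\to\bar x$.
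Then $u_k\to\bar u:=u(\bar x)$, and $(\bar x,\bar u)$ is C-stationary.
\end{lemma}
\begin{proof}
Set $u_k^0:=u(x_k,p_k)$ and $\lambda_k^0:=\lambda(x_k,p_k)$.
Proposition~\ref{prop:LL} yields $u_k^0\to\bar u$, $\lambda_k^0\to\bar\lambda$, and $\frac\sigma2\norm{u_k-u_k^0}^2\leq\varepsilon_k$.
Hence, $u_k\to\bar u$.
With the multipliers $\alpha_k$ and $\lambda_k^u$ from Definition~\ref{def:approx}, we define
\[
	w_k:=\alpha_k(u_k-u_k^0),\qquad\xi_k:=\lambda_k^u-\alpha_k\lambda_k^0,\qquad g_k:=Qw_k+\xi_k.
\]
By \eqref{eq:LL_opt},
\begin{equation}\label{eq:gk}
	g_k=\alpha_k(Qu_k-Lx_k-p_k)+\lambda_k^u,
\end{equation}
so \eqref{eq:approx_u} gives $g_k\to g:=-J'_u(\bar x,\bar u)$.
The pairs $(u_k,\lambda_k^u)$ and $(u_k^0,\alpha_k\lambda_k^0)$ lie a.e.\ on the monotone graph $\Gamma$. Consequently,
\begin{equation}\label{eq:sign_k}
	w_k\xi_k\geq0\quad\text{a.e.}
\end{equation}
This implies $\sigma\norm{w_k}^2\leq\dual{g_k}{w_k}$, so $\{w_k\}_{k\in\N}$ and $\{\xi_k\}_{k\in\N}$ are bounded.
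After passing to a subsequence, we have $w_k\rightharpoonup w$ and $\xi_k\rightharpoonup\xi$, and both $u_k$ and $u_k^0$ converge to $\bar u$ pointwise a.e.
Then $Qw+\xi=g$, which is \eqref{eq:W_u}.
Since $L^*w_k\to L^*w$ in $\R^n$, the limit in \eqref{eq:approx_x} gives \eqref{eq:W_x}.

For a.e.\ $\omega\in\II$, both $u_k(\omega)$ and $u_k^0(\omega)$ eventually lie strictly between the bounds, and then $\xi_k(\omega)=0$.
As weak and pointwise limits agree, $\xi=0$ a.e.\ on $\II$.
Next, we verify
\begin{equation}\label{eq:active_estimate}
	\abs{\lambda_k^0w_k}\leq\abs{\xi_k}\abs{u_k-u_k^0}\quad\text{a.e.}
\end{equation}
Only points with $\lambda_k^0\neq0$ and $u_k\neq u_k^0$ need attention.
If $\lambda_k^0>0$ at such a point, then $u_k<u_k^0=u_b$, so $\lambda_k^u\leq0$ and $\abs{\xi_k}\geq\alpha_k\abs{\lambda_k^0}$.
The case $\lambda_k^0<0$ is symmetric, and \eqref{eq:active_estimate} follows.
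Thus, $\lambda_k^0w_k\to0$ in $L^1(\mu)$.
At the same time, $\lambda_k^0w_k\rightharpoonup\bar\lambda w$ in $L^1(\mu)$.
We conclude $w=0$ a.e.\ on $\As$, and \eqref{eq:W_sets} is shown.

Finally, for each Borel set $M\subset\Omega$, \eqref{eq:sign_k} gives
\[
	\sigma\int_Mw_k^2\,\mathrm d\mu\leq\int_Mw_k\,(g_k-S^*Sw_k)\,\mathrm d\mu.
\]
The left-hand side is weakly lower semicontinuous, and $g_k-S^*Sw_k\to g-S^*Sw$ by compactness of $S$.
In the limit, we obtain $\int_Mw\xi\,\mathrm d\mu\geq0$. Hence, $w\xi\geq0$ a.e.
\end{proof}

The next lemma goes in the opposite direction.

\begin{lemma}\label{lem:recovery}
Let $(\bar x,\bar u)$ be a feasible point of \eqref{eq:IOC} with pure multipliers $(w,\xi)$.
Then there are $\varepsilon_k\to0$, $\delta_k\to0$, $p_k\to0$, and $u_k\to\bar u$ such that $(\bar x,u_k)$ is $\delta_k$-stationary for \textup{(IOC$_{\varepsilon_k,p_k}$)} for each $k\in\N$.
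\end{lemma}
\begin{proof}
Write $z:=(\bar u,\bar\lambda)$ and $e:=(w,\xi)$, and consider the disjoint measurable sets
\[
	M_k^+:=\{\omega\mid z(\omega)+e(\omega)/k\in\Gamma(\omega)\},\qquad
	M_k^-:=\{\omega\mid z(\omega)-e(\omega)/k\in\Gamma(\omega)\}\setminus M_k^+.
\]
On $\II\cup\As$, the point $z$ lies in the relative interior of an edge of $\Gamma$, and $e$ is parallel to this edge by \eqref{eq:W_sets}.
On $\BB_a\cup\BB_b$, the point $z$ is a corner of $\Gamma$, and $e$ is parallel to one of the two adjacent edges because $w\xi=0$.
Hence, a.e.\ $\omega\in\Omega$ belongs to $M_k^+\cup M_k^-$ for all large $k$. Define
\[
	(u_k,\lambda_k):=z+\frac1k\chi_{M_k^+}e,\qquad
	(u_k^0,\lambda_k^0):=z-\frac1k\chi_{M_k^-}e,\qquad
	p_k:=Qu_k^0+\lambda_k^0-L\bar x.
\]
Both pairs lie a.e.\ on $\Gamma$ and converge to $z$.
Thus, $p_k\to0$, and \eqref{eq:LL_opt} shows $u_k^0=u(\bar x,p_k)$ and $\lambda_k^0=\lambda(\bar x,p_k)$.
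Choose $\alpha_k:=k$ and $\lambda_k^u:=k\lambda_k\in N_{U_\ad}(u_k)$.
By dominated convergence, the quantities from the preceding proof satisfy
\[
	(w_k,\xi_k)=\chi_{M_k^+\cup M_k^-}\,e\to(w,\xi)\quad\text{in }\UU\times\UU.
\]
In view of \eqref{eq:gk}, \eqref{eq:W_x}, and \eqref{eq:W_u}, both residuals in \eqref{eq:approx} tend to zero. Let $\delta_k$ be the larger one.
Finally, $\bar\lambda w=\xi w=0$ implies $\lambda_k^0(u_k-u_k^0)=0$, so that
\[
	f(\bar x,u_k)-\dual{p_k}{u_k}-\varphi(\bar x,p_k)=\frac1{2k^2}\dual{Qw_k}{w_k}\leq\frac{1+\norm Q\norm w^2}{k^2}=:\varepsilon_k.\qedhere
\]
\end{proof}

In this construction, $\alpha_k\varepsilon_k\to0$. Complementary slackness therefore holds asymptotically, although Definition~\ref{def:approx} does not require it.

\subsection{Equivalence of the stationarity concepts}\label{sec:equivalence}

We can now state the main result.

\begin{theorem}\label{thm:main}
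Let $\mu$ be nonatomic. For a feasible point $(\bar x,\bar u)$ of \eqref{eq:IOC}, the following statements are equivalent.
\begin{enumerate}
\item\label{item:limit} There are $\varepsilon_k\to0$, $\delta_k\to0$, $p_k\to0$, and $\delta_k$-stationary points of \textup{(IOC$_{\varepsilon_k,p_k}$)} that converge to $(\bar x,\bar u)$.
\item\label{item:C} The point $(\bar x,\bar u)$ is C-stationary.
\item\label{item:M} The point $(\bar x,\bar u)$ is M-stationary.
\item\label{item:pure} The point $(\bar x,\bar u)$ has pure multipliers.
\end{enumerate}
Moreover, whenever $\varepsilon_k\to0$, $\delta_k\to0$, and $p_k\to0$, each sequence of $\delta_k$-stationary points of \textup{(IOC$_{\varepsilon_k,p_k}$)} has a weak accumulation point.
Each such point is a strong accumulation point and an M-stationary point of \eqref{eq:IOC}.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:limit}, Corollary~\ref{cor:pure}, and Lemma~\ref{lem:recovery} give
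\ref{item:limit}$\Rightarrow$\ref{item:C}$\Rightarrow$\ref{item:pure}$\Rightarrow$\ref{item:limit}.
The implications \ref{item:pure}$\Rightarrow$\ref{item:M}$\Rightarrow$\ref{item:C} are immediate from Definition~\ref{def:stat}.
The final assertion follows from boundedness of $X_\ad\times U_\ad$, Lemma~\ref{lem:limit} applied to a subsequence, and the equivalence just shown.
\end{proof}

\begin{remark}\label{rem:main}
\hfill
\begin{enumerate}
\item The choice $\delta_k=0$ and $p_k=0$ shows that, as $\varepsilon\to0$, the stationary points targeted in \cite{MMR2026} accumulate only at M-stationary points of \eqref{eq:IOC}.
This applies, in particular, to the Poisson problem used in the experiments of that paper.
\item Given pure multipliers, set $O:=\II\cup\{w\neq0\}$.
Then $(w,\xi)$ solves the Karush--Kuhn--Tucker system of the smooth problem
\[
	\min_{x,u}\ J(x,u)\quad\text{s.t.}\quad x\in X_\ad,\quad Qu=Lx\text{ a.e.\ on }O,\quad u=\bar u\text{ a.e.\ on }\Omega\setminus O.
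\]
Thus, a C-stationary point is always stationary for one fixed choice of the follower's active set.
\item The proof of \ref{item:C}$\Leftrightarrow$\ref{item:M}$\Leftrightarrow$\ref{item:pure} uses only two features of \eqref{eq:W}:
the operator $Q$ is coercive up to a compact perturbation, and $w$ enters \eqref{eq:W_x} through finitely many linear functionals.
The equivalence therefore extends to nonquadratic lower-level problems whose reduced Hessian $Q$ has this form, with $-L$ being the mixed second derivative.
This includes the lower-level objectives $\sum_ix_ij_i(y)+\frac\sigma2\norm u^2$ from \cite{HW2019,MW2020,YuWang2026}, where $x\geq0$ and the $j_i$ are convex.
For local minimizers, it answers the question from \cite[p.~642]{HW2019} in the problem class studied there.
\end{enumerate}
\end{remark}

\subsection{A penalty-type solution algorithm}\label{sec:algo}

By Theorem~\ref{thm:main}, an algorithm needs no special treatment of the biactive set in order to reach M-stationary points.
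We demonstrate this with the iteration from \cite{MMR2026}, changing only the step size and the rules for enlarging the penalty parameter and for termination.
As in that paper, we assume in this subsection that $F$ is convex and $F'$ is Lipschitz continuous.
Let $\ell\geq1$ be a Lipschitz constant of $J'_x$.

\begin{algorithm}[Penalty-type method for \eqref{eq:IOC}]\label{alg:pen}\leavevmode
\begin{algorithmic}[1]
\Require $x_0\in X_\ad$, $\alpha_0>0$, $\gamma>1$
\For{$k=0,1,\ldots$}
\State Compute $u(x_k)$ and the minimizer $u_k$ of $J(x_k,\cdot)+\alpha_kf(x_k,\cdot)$ on $U_\ad$.
\State Set $q_k:=J'_x(x_k,u_k)-\alpha_kL^*(u_k-u(x_k))$ and $\eta_k:=(\ell+\alpha_k\norm E^2)^{-1}$.
\State Set $x_{k+1}:=\proj_{X_\ad}(x_k-\eta_kq_k)$.
\If{$\norm{x_{k+1}-x_k}\leq\eta_k/\alpha_k$}
\State Call iteration $k$ successful and set $\alpha_{k+1}:=\gamma\alpha_k$.
\Else
\State Set $\alpha_{k+1}:=\alpha_k$.
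\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Both problems in Line~2 are strongly convex, so the algorithm is well defined.

\begin{theorem}\label{thm:algo}
Let $\mu$ be nonatomic. The set $K$ of successful iterations of Algorithm~\ref{alg:pen} is infinite.
The sequence $\{(x_k,u_k)\}_{k\in K}$ has a strong accumulation point, and each of its weak accumulation points is an M-stationary point of \eqref{eq:IOC}.
\end{theorem}
\begin{proof}
Let $P_\alpha(x,u):=J(x,u)+\alpha(f(x,u)-\varphi(x))$.
By Proposition~\ref{prop:LL}, $q_k$ is the gradient of $P_{\alpha_k}(\cdot,u_k)$ at $x_k$.
The gradient of $J(\cdot,u_k)+\alpha_kf(\cdot,u_k)$ has the Lipschitz constant $1/\eta_k$, and $-\varphi$ is concave.
Together with the projection inequality $\dual{q_k}{x_{k+1}-x_k}\leq-\norm{x_{k+1}-x_k}^2/\eta_k$, this gives
\[
	P_{\alpha_k}(x_{k+1},u_k)\leq P_{\alpha_k}(x_k,u_k)-\frac1{2\eta_k}\norm{x_{k+1}-x_k}^2.
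\]
If $k\notin K$, then $\alpha_{k+1}=\alpha_k$, and the choice of $u_{k+1}$ yields
\[
	P_{\alpha_k}(x_{k+1},u_{k+1})\leq P_{\alpha_k}(x_k,u_k)-\frac{\eta_k}{2\alpha_k^2}.
\]
Since $J'$ is Lipschitz continuous, there is $C>0$ with $\abs J\leq C$ on $X_\ad\times U_\ad$, and so $P_\alpha\geq-C$ there.
If $K$ were finite, $\alpha_k$ and $\eta_k$ would eventually be constant, and the last estimate would contradict this bound.
Hence, $K$ is infinite and $\alpha_k\to\infty$.

Comparing $u_k$ with $u(x_k)$ in Line~2 shows $f(x_k,u_k)-\varphi(x_k)\leq\varepsilon_k:=2C/\alpha_k$.
The optimality condition for $u_k$ is \eqref{eq:approx_u} with $p=0$ and $\delta=0$.
By Line~4, we have $(x_k-x_{k+1})/\eta_k-q_k\in N_{X_\ad}(x_{k+1})$, that is,
\[
	x_{k+1}=\proj_{X_\ad}\bigl(x_k-q_k+(1/\eta_k-1)(x_k-x_{k+1})\bigr).
\]
As the projection is nonexpansive and $\eta_k\leq1$, we obtain
\[
	\norm{x_k-\proj_{X_\ad}(x_k-q_k)}\leq\frac1{\eta_k}\norm{x_{k+1}-x_k}\leq\frac1{\alpha_k}\qquad\text{for all }k\in K.
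\]
Thus, for $k\in K$, the point $(x_k,u_k)$ is $(1/\alpha_k)$-stationary for (IOC$_{\varepsilon_k,0}$), and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Examples and discussion}\label{sec:discussion}

\subsection{On the sharpness of the results}

Our first example shows that the equivalence in Theorem~\ref{thm:main} extends neither to strong nor to weak stationarity, and that it can be destroyed by discretization.

\begin{example}\label{ex:one}
Let $n=1$, $\mu(\Omega)=1$, $\YY=\VV=\R$, $Su=\int_\Omega u\,\mathrm d\mu$, $Ex=x$, $\sigma=1$, $u_a=0$, $u_b=1$, $X_\ad=[-1,1]$, and $F(x,y,u)=x/4-y$.
Then $u(x)$ is the constant function $x_+/2$, and $J(x,u(x))=-\abs x/4$.

For $\alpha\geq1$, the point given by $x=-1/(2\alpha)$ and $u\equiv1/(4\alpha)$ satisfies \eqref{eq:approx} with $\delta=0$, $p=0$, and $\lambda^u=0$.
The value function constraint is active for $\varepsilon=3/(16\alpha^2)$.
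These exact stationary points converge to $(\bar x,\bar u)=(0,0)$ as $\alpha\to\infty$.
There, $\BB_a=\Omega$, and \eqref{eq:W} becomes
\[
	\int_\Omega w\,\mathrm d\mu=\frac14,\qquad w+\xi=\frac34.
\]
The multipliers produced by the relaxation are $w\equiv\frac14$ and $\xi\equiv\frac12$. They violate the M-stationarity condition at every point of $\Omega$.
The M-stationary multipliers are exactly those with $w=\frac34\chi_O$ and $\mu(O)=\frac13$.
\begin{enumerate}
\item For Lebesgue measure on $[0,1]$, the limit is M-stationary, as it must be, but the multipliers have to be exchanged to see this.
It is not strongly stationary. In fact, it is a strict maximizer of $x\mapsto J(x,u(x))$.
\item For the uniform measure on $2^j$ points, no set has measure $\frac13$. The limit is C- but not M-stationary, no matter how large $j$ is.
\item Taking $n$ independent copies of the problem with $j=0$ shows that the number $n$ of exceptional points in Corollary~\ref{cor:pure} cannot be reduced.
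\item If $F$ is replaced by $x-y$, then \eqref{eq:W} at $(0,0)$ reads $\int_\Omega w\,\mathrm d\mu=1$ and $\xi=-w$.
This point is weakly stationary but not C-stationary, for any $\mu$ of total mass one.
\end{enumerate}
\end{example}

An extension to infinite-dimensional upper-level variables is proposed in \cite[Section~6]{MMR2026}.
In that setting, M-stationarity of the limits is lost.

\begin{example}\label{ex:two}
Let $\mu$ be Lebesgue measure on $[0,1]$, let $\YY=H_0^1(0,1)$ and $\VV=L^2(0,1)$, and let $S$ be the inverse of the negative Dirichlet Laplacian.
Replace $\R^n$ by $L^2(0,1)$, let $X_\ad$ be its closed unit ball, and take $E=\operatorname{id}$, $\sigma=1$, $u_a=0$, and $u_b=1$.
Then $L=L^*=S$ is injective. With the constant function $\mathbf 1$, we have $S\mathbf 1>0$ a.e., and we set
\[
	J(x,u):=\dual{S\mathbf 1}{x}-\dual{Q\mathbf 1+S\mathbf 1}{u}.
\]
For $\alpha>1$, consider $x=-\mathbf 1/\alpha$ and $u=\mathbf 1/\alpha$.
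Since $Lx\leq0$, we have $u(x)=0$, and \eqref{eq:approx} holds with $\delta=0$, $p=0$, and $\lambda^u=0$.
Thus, $(x,u)$ is an exact stationary point of the relaxed problem for $\varepsilon:=f(x,u)-\varphi(x)$, which is positive and tends to zero as $\alpha\to\infty$.
At the limit $(0,0)$, we have $\BB_a=\Omega$, and the only solution of \eqref{eq:W} is $w=\mathbf 1$, $\xi=S\mathbf 1$.
The limit is therefore C- but not M-stationary.
\end{example}

\subsection{On the optimal control of the obstacle problem}

The equivalence of C- and M-stationarity is not tied to Lebesgue spaces.
Let $G\subset\R^d$ be a bounded Lipschitz domain, let $A\in\LL(H_0^1(G),H^{-1}(G))$ be coercive, and let $B\in\LL(\R^n,H^{-1}(G))$ and $b\in H^{-1}(G)$.
Let $y_a\in H^1(G)$ be such that $Y_\ad:=\{y\in H_0^1(G)\mid y\geq y_a\}$ is nonempty.
For a continuously Fr\'echet differentiable function $F$ and $X_\ad$ as before, consider
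\begin{equation}\label{eq:OP}\tag{OP}
	\min_{x,y}\quad F(x,y)\qquad\text{s.t.}\qquad x\in X_\ad,\quad y\in Y_\ad,\quad Bx+b-Ay\in N_{Y_\ad}(y),
\end{equation}
where the normal cone is taken in $H^{-1}(G)$.

We use quasi-continuous representatives, and q.e.\ means up to a set of capacity zero.
For $M\subset G$, let $H_0^1(M)$ be the closed subspace of all $v\in H_0^1(G)$ that vanish q.e.\ outside $M$.
Besides the continuity of $v\mapsto v_+$, we need two standard facts from capacity theory, see \cite{HW2018}.
The second one is Mignot's formula for the tangent cone \cite{Mignot1976}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Each quasi-open subset of $G$ coincides q.e.\ with $\{z>0\}$ for some nonnegative $z\in H_0^1(G)$.
\item\label{F2} For nonnegative $h\in H_0^1(G)$, the closure of $\{v\in H_0^1(G)\mid v\leq ch\text{ for some }c>0\}$ is $\{v\in H_0^1(G)\mid v\leq0\text{ q.e.\ on }\{h=0\}\}$.
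\end{enumerate}

Let $(\bar x,\bar y)$ be feasible for \eqref{eq:OP}.
The inactive set $\II:=\{\bar y>y_a\}$ is quasi-open.
The strictly active set $\As\subset G\setminus\II$ is the fine support of the measure $A\bar y-B\bar x-b$, and $\BB:=G\setminus(\II\cup\As)$ is the biactive set.
We look for $(w,\xi)\in H_0^1(G)\times H^{-1}(G)$ with
\begin{equation}\label{eq:OP_W}
	0\in F'_x(\bar x,\bar y)-B^*w+N_{X_\ad}(\bar x),\qquad 0=F'_y(\bar x,\bar y)+A^*w+\xi.
\end{equation}
Following \cite{HW2018,SchielaWachsmuth2013}, the point is \emph{C-stationary} if, in addition,
$w\in H_0^1(G\setminus\As)$, $\xi$ vanishes on $H_0^1(\II)$, and $\dual{\xi}{\zeta w}\geq0$ for all nonnegative $\zeta\in\Lip(\overline G)$.
Following \cite{Wachsmuth2016}, it is \emph{M-stationary} if, in addition to \eqref{eq:OP_W},
there is a disjoint decomposition $\BB=\hat\II\cup\hat\BB\cup\hat{\mathcal A}$ such that $-w\in\hat{\mathcal K}$ and $\dual{\xi}{v}\leq0$ for all $v\in\hat{\mathcal K}$, where
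\[
	\hat{\mathcal K}:=\{v\in H_0^1(G)\mid v\geq0\text{ q.e.\ on }\hat\BB,\ v=0\text{ q.e.\ on }\As\cup\hat{\mathcal A}\}.
\]

\begin{theorem}\label{thm:obstacle}
Let $d\geq2$. A feasible point of \eqref{eq:OP} is C-stationary if and only if it is M-stationary.
In this case, there are a solution $(w,\xi)$ of \eqref{eq:OP_W} and a quasi-open set $O$ with $\II\subset O\subset G\setminus\As$ q.e.\ such that
$w\in H_0^1(O)$ and $\xi$ vanishes on $H_0^1(O)$.
\end{theorem}
\begin{proof}
M-stationarity implies C-stationarity because $\hat{\mathcal K}$ contains the subspace $H_0^1(\II)$ as well as $-\zeta w$ for all nonnegative $\zeta\in\Lip(\overline G)$.

Let $(\bar x,\bar y)$ be C-stationary. We apply Theorem~\ref{thm:lyapunov} with $\Omega:=\overline G$, $\WW:=H_0^1(G)$, $\WW_0:=H_0^1(\II)$, $\WW_1:=H_0^1(G\setminus\As)$,
$Q:=A^*$, $g:=-F'_y(\bar x,\bar y)$, and $\Lambda:=B^*$.
This gives C-stationary multipliers $(w,\xi)$ for which $m_w$ has finite support.
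Below, functions from $H_0^1(G)$ are extended by zero to $\R^d$.

\emph{Step 1: The measure $m_w$ vanishes.}
Fix $a\in\overline G$, let $s(\omega):=\norm{\omega-a}$, and set
\[
	\zeta_k:=\min\left\{1,\left(\tfrac1k\log\tfrac1s-1\right)_+\right\},\qquad\zeta_k(a):=1.
\]
These Lipschitz functions vanish where $s\geq \exp(-k)$, and $\abs{\nabla\zeta_k}\leq2/(s\log\frac1s)$ holds where $s<\exp(-1)$.
By Hardy's inequality, in its logarithmic form if $d=2$, the function $w/(s\log\frac1s)$ is square integrable on $\{s<\exp(-1)\}$.
Dominated convergence yields $\zeta_kw\to0$ in $H_0^1(G)$, and so $m_w(\{a\})\leq\dual{\xi}{\zeta_kw}\to0$.
Hence, $m_w=0$, that is, $\dual{\xi}{\zeta w}=0$ for all $\zeta\in\Lip(\overline G)$.

\emph{Step 2: We have $\dual{\xi}{v}=0$ if $v\in H_0^1(G)$ and $\abs v\leq c\abs w$ for some $c>0$.}
We use Friedrichs' commutator argument.
Write $v=\psi w$ with a measurable function $\psi$ on $\R^d$ satisfying $\abs\psi\leq c$, and set $\zeta_\tau:=\varrho_\tau*\psi$ for standard mollifiers $\varrho_\tau$.
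Then $\abs{\zeta_\tau}\leq c$, and $\zeta_\tau w\to v$ in $L^2(G)$ as $\tau\to0$. Moreover,
\[
	w(\omega)\nabla\zeta_\tau(\omega)=(\varrho_\tau*\nabla v)(\omega)
	+\int_{\R^d}\nabla\varrho_\tau(\omega')\,\psi(\omega-\omega')\bigl(w(\omega)-w(\omega-\omega')\bigr)\,\mathrm d\omega'.
\]
Minkowski's inequality and $\norm{w-w(\cdot-\omega')}_{L^2}\leq\norm{\omega'}\norm{\nabla w}_{L^2}$ give
\[
	\norm{w\nabla\zeta_\tau}_{L^2}\leq\norm{\nabla v}_{L^2}+c\norm{\nabla w}_{L^2}\int_{\R^d}\norm{\omega'}\norm{\nabla\varrho_\tau(\omega')}\,\mathrm d\omega',
\]
and the last integral does not depend on $\tau$.
Thus, $\zeta_\tau w$ is bounded in $H_0^1(G)$ and converges weakly to $v$. The claim follows from Step~1.

\emph{Step 3: Construction of $O$.}
By \ref{F1}, $\II=\{z>0\}$ q.e.\ for some nonnegative $z\in H_0^1(G)$.
Set $h:=\abs w+z$ and $O:=\{h>0\}$.
Then $O$ is quasi-open, $\II\subset O\subset G\setminus\As$ q.e., and $w\in H_0^1(O)$.
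Any $v\in H_0^1(G)$ with $0\leq v\leq ch$ can be split into
\[
	v=\min\{v,c\abs w\}+(v-c\abs w)_+.
\]
By Step~2, $\xi$ annihilates the first summand.
The second one lies between $0$ and $cz$, so it belongs to $H_0^1(\II)$ and is annihilated as well.
By \ref{F2} and the continuity of the positive part, each nonnegative element of $H_0^1(O)$ is a limit of such functions $v$.
Splitting into positive and negative parts, we see that $\xi$ vanishes on $H_0^1(O)$.
For $\hat\II:=\BB\cap O$, $\hat\BB:=\emptyset$, and $\hat{\mathcal A}:=\BB\setminus O$, we have $\hat{\mathcal K}=H_0^1(O)$, and M-stationarity follows.
\end{proof}

Rauls and Wachsmuth \cite{RaulsWachsmuth2020} describe generalized derivatives of the solution operator of the obstacle problem by quasi-open sets in the strong operator topology,
and by capacitary measures in the weak one.
They use the latter to strengthen C-stationarity.
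Theorem~\ref{thm:obstacle} shows that, for finitely many controls and $d\geq2$, C-stationarity already yields an adjoint equation on a quasi-open set.

\section{Conclusion}\label{sec:outro}

For inverse optimal control problems with control bounds and finitely many upper-level variables, C- and M-stationarity select the same points.
These are exactly the points that the relaxed value function reformulation can approach under vanishing errors.
The penalty-type iteration of Mefo Kue, Mehlitz, and Raasch, with an adapted step size and penalty update, therefore finds M-stationary points of the unrelaxed problem.
After discretization, the M-stationarity condition can be enforced at all but $n$ nodes, independently of the mesh, and this bound is attained.

Two questions remain. First, the proof of Theorem~\ref{thm:lyapunov} gives no information on the regularity of the set $O$ that carries the pure multiplier,
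and it would be useful to know when $O$ can be chosen open or of finite perimeter.
Second, our argument relies on scalar complementarity conditions.
We do not know whether it has a counterpart for vector-valued controls under general pointwise convex constraints.

\end{document}
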